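\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{A short proof of the Berry--Esseen theorem for sample quantiles
of associated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Douge's Berry--Esseen bounds for the
sample quantiles of a stationary associated sequence. One inequality, obtained by
Stein's method, yields the rate $O(n^{-1/2}\log^2 n)$ for exponentially decaying
covariances and the rate $O(n^{-(\beta-3)/(2\beta+6)})$ for covariances of order
$k^{-\beta}$, $\beta>3$. The second rate implies Douge's bound, and it is faster
than $n^{-1/3}$ when $\beta>15$.
\end{abstract}

\section{Introduction}

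Following \citet{EPW}, a sequence $(X_n)_{n\ge1}$ of real random variables is
called associated if
\[
\Cov\big(g(X_1,\dots,X_n),\,h(X_1,\dots,X_n)\big)\ge0
\]
for all $n$ and all coordinatewise nondecreasing $g,h$ for which this covariance
exists.

Throughout, $(X_n)_{n\ge1}$ is associated, strictly stationary and square
integrable. Let $F$ be the distribution function of $X_1$ and let
$F_n(x)=n^{-1}\sum_{i=1}^nI(X_i\le x)$. For a fixed $p\in(0,1)$, we compare the
sample quantile with the true one:
\[
x_{n,p}:=\inf\{x:F_n(x)\ge p\},\qquad x_p:=\inf\{x:F(x)\ge p\}.
\]

\citet{Douge} showed that $\sqrt n(x_{n,p}-x_p)$ approaches its normal limit at
the rate $n^{-1/2}\log^2n$ when the covariances decay exponentially. For
polynomial decay he obtained a power rate, at best $n^{-1/3}$. We prove both
results by one elementary argument. The independent case is treated in
\citet{Serfling}, whose reduction of a quantile to a sum of indicators we use,
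as Douge does. For strongly mixing sequences, \citet{LS} reached the rate
$n^{-1/2}$.

Douge's proof rests on two Berry--Esseen theorems for associated sums, those of
\citet{Birkel} and \citet{Louhichi}. It also uses an exponential inequality and
the moment inequality of \citet{DL} to control the tails of $x_{n,p}$. None of
these four results is needed here. The tails are handled by monotonicity, and the
normal approximation of the sum is proved directly in Lemma~\ref{normal}. The
three standard facts that we use take a few lines each and are proved in the
Appendix.

The proof of Lemma~\ref{normal} follows the method of \citet{Stein}, with the
random kernel that \citet[(2.1)]{CS} use for locally dependent variables. In
their setting the mean of the kernel may change sign, and they proceed through a
concentration inequality. Our main observation is that association makes this
mean nonnegative. After normalization it is the density of a small random
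variable $U$, and subtracting $U$ from the sum gives an approximate zero bias
coupling in the sense of \citet{GR}. We can then finish with the short argument
known for bounded zero bias couplings; see \citet{Goldstein} and
\citet[Section~5.1]{CGS}. Stein's method was combined with covariance
inequalities for associated variables earlier by \citet{GW}, who obtained bounds
in the Wasserstein distance.

Section 2 states the theorems and Section 3 contains two lemmas. In Section 4 we
derive a general inequality and Theorem~\ref{thm1}. Section 5 reads
Theorem~\ref{thm2} off the same inequality.

\section{Assumptions and main results}

The hypotheses are those of \citet{Douge}, except that he requires $\beta>6$ in
(C.3).
\begin{enumerate}
\item[(C.1)] $F$ has a bounded density $f$. On some open interval containing
$x_p$, $F''$ exists and is bounded (and there we take $f=F'$).
\item[(C.2)] $\Cov(X_1,X_{k+1})\le a_0e^{-ak}$ for $k\ge1$, where $a_0\ge0$ and
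$a>0$.
\item[(C.3)] $\Cov(X_1,X_{k+1})\le a_1k^{-\beta}$ for $k\ge1$, where $a_1\ge0$
and $\beta>3$.
\end{enumerate}
For $k\in\mathbb Z$, $x\in\mathbb R$ and $m\ge1$, put
\[
c_k(x):=\Cov\big(I(X_1\le x),I(X_{1+|k|}\le x)\big),\qquad
u(m):=\sum_{k\ge m}\Cov(X_1,X_{k+1})^{1/3}.
\]
Either of (C.2) and (C.3) gives $u(1)<\infty$. Since $F(x_p)=p$,
Lemma~\ref{yu} then shows that
\[
\sigma^2:=\sum_{k\in\mathbb Z}c_k(x_p)
\]
satisfies $p(1-p)\le\sigma^2<\infty$. When $f(x_p)>0$, we set
$a_p:=\sigma/f(x_p)$ and
\[
G_n(t):=P\Big(\frac{\sqrt n\,(x_{n,p}-x_p)}{a_p}\le t\Big).
\]
We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm1}
Let (C.1) and (C.2) hold, with $f(x_p)>0$. Then for some constant $C$ and all
$n\ge2$,
\[
\sup_{t\in\mathbb R}|G_n(t)-\Phi(t)|\le C\,n^{-1/2}\log^2n.
\]
\end{theorem}

\begin{theorem}\label{thm2}
Let (C.1) and (C.3) hold, with $f(x_p)>0$. Then for some constant $C$ and all
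$n\ge1$,
\[
\sup_{t\in\mathbb R}|G_n(t)-\Phi(t)|\le C\,n^{-(\beta-3)/(2\beta+6)}.
\]
\end{theorem}

Theorem~\ref{thm1} is Theorem 1 of \citet{Douge}. His Theorem 2 is the bound
$O(n^{-q/(8+2q)}+n^{-1/3})$ for $\beta>6$, where
$q=2\lfloor(\beta-3)/3\rfloor$. As $q/(8+2q)$ increases with $q$ and
$q\le2(\beta-3)/3$, we have
\[
\frac{q}{8+2q}\le\frac{\beta-3}{2\beta+6}.
\]
So Theorem~\ref{thm2} implies that bound. It has a strictly better order unless
$\beta\in\{9,12,15\}$.

\section{Preliminaries}

From now on we assume (C.1), $f(x_p)>0$ and $u(1)<\infty$. The letter $C$ stands
for constants that depend only on $p$ and on the law of the sequence.

Call a random variable \emph{increasing} if it is a coordinatewise nondecreasing
function of finitely many $X_i$. Write $S\ll T$ if $T+S$ and $T-S$ are both
increasing. For square integrable variables, Lemma~\ref{newman} says that
\begin{equation}\label{dom}
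S\ll T\ \text{ and }\ S'\ll T'\quad\Longrightarrow\quad
|\Cov(S,S')|\le\Cov(T,T').
\end{equation}

Fix integers $n,m\ge1$ and a real number $t$ with $|t|\le m$, and set
\[
\varepsilon:=\frac{m^2}{\sqrt n}+u(m),\qquad
x:=x_p+\frac{t\,a_p}{\sqrt n},\qquad b:=\frac1{\sigma\sqrt n}.
\]
With $i$ and $j$ ranging over $\{1,\dots,n\}$, define
\begin{gather*}
Y_i:=b\,\big(F(x)-I(X_i\le x)\big),\qquad W:=\sum_iY_i,\\
N_i:=\sum_{j:\,|j-i|<m}Y_j,\qquad v:=\sum_iE(Y_iN_i).
\end{gather*}
The variables $Y_i$, $N_i$ and $W-N_i$ are centered and increasing, and
$|Y_i|\le b$.

\begin{lemma}\label{variance}
We have $|v-1|+|EW^2-v|\le C\varepsilon$.
\end{lemma}

\begin{proof}
Let $\omega_k=\max(1-|k|/n,0)$. By stationarity and the definition of $\sigma$,
\[
\sigma^2EW^2=\sum_{k\in\mathbb Z}\omega_kc_k(x),\qquad
\sigma^2v=\sum_{|k|<m}\omega_kc_k(x),\qquad
\sigma^2=\sum_{k\in\mathbb Z}c_k(x_p).
\]
By Lemma~\ref{yu}, the terms with $|k|\ge m$ contribute at most $Cu(m)$ to the
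first and third sums. For each of the other $2m-1$ values of $k$, the same lemma
gives
\[
|\omega_kc_k(x)-c_k(x_p)|\le\frac mn+2\|f\|_\infty|x-x_p|
\le\frac{Cm}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{normal}
We have $\sup_{z\in\mathbb R}|P(W\le z)-\Phi(z)|\le C\varepsilon$.
\end{lemma}

\begin{proof}
The left side is at most $1$, so we may suppose that $\varepsilon$ is below any
fixed positive constant. By Lemma~\ref{variance} we may thus suppose that $v>0$
and $EW^2\le4$. Put $\delta=2mb$, so that $|N_i|\le\delta\le C\varepsilon$, and
define
\[
K(s):=\sum_iY_i\,\big[I(s<N_i)-I(s<0)\big],\qquad\kappa(s):=EK(s).
\]
Both functions vanish outside $[-\delta,\delta]$. If $g$ is Lipschitz, then
$g(W)-g(W-N_i)=\int_0^{N_i}g'(W-s)\,ds$. Multiplying by $Y_i$ and summing, we get
\begin{equation}\label{identity}
Wg(W)=\sum_iY_i\,g(W-N_i)+\int_{\mathbb R}g'(W-s)K(s)\,ds.
\end{equation}

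\emph{The mean of $K$.} By association,
\[
\kappa(s)=\sum_i\Cov\big(Y_i,I(N_i>s)\big)\ge0.
\]
Also $\int\kappa=\sum_iE(Y_iN_i)=v$, so $\kappa/v$ is a probability density. Let
$U$ have this density and be independent of $W$, and put $V=W-U$. Then $V$ has a
density and $|V-W|\le\delta$.

\emph{The fluctuations of $K$.} Fix $s$ and regard $K(s)$ as a function of
$Y_1,\dots,Y_n$, each of which has two possible values. Raising one $Y_j$ from
its lower to its upper value increases $W$ by $b$. It affects fewer than $2m$
summands of $K(s)$, and each of them by at most $2b$. Hence $K(s)\ll4mW$, and
\eqref{dom} gives $\Var K(s)\le16m^2EW^2\le64m^2$. Therefore
\begin{equation}\label{fluct}
\int_{\mathbb R}E|K(s)-\kappa(s)|\,ds\le2\delta\cdot8m=32m^2b\le C\varepsilon.
\end{equation}

\emph{Stein's equation.} Fix $z$ and let $g$ be the function of
Lemma~\ref{stein}, for which $|g|\le2$ and $|g'|\le2$. We have $Y_i\ll Y_i$ and
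$g(W-N_i)\ll2(W-N_i)$. So by \eqref{dom} and Lemma~\ref{variance},
\begin{equation}\label{far}
\sum_i\big|E[Y_i\,g(W-N_i)]\big|\le2\sum_iE[Y_i(W-N_i)]=2(EW^2-v)
\le C\varepsilon.
\end{equation}
Now take expectations in \eqref{identity}. By \eqref{far} and \eqref{fluct},
dropping the sum and replacing $K$ by $\kappa$ costs at most $C\varepsilon$.
What remains is $E\int g'(W-s)\kappa(s)\,ds=v\,Eg'(V)$. Since
$|v-1|\le C\varepsilon$, we obtain
\[
\big|E[Wg(W)]-Eg'(V)\big|\le C\varepsilon.
\]
Moreover,
\[
E|Wg(W)-Vg(V)|=E\big|W(g(W)-g(V))+Ug(V)\big|\le2\delta(E|W|+1)\le6\delta.
\]
Equation \eqref{steineq} and the last two bounds give, for every $z$,
\[
|P(V\le z)-\Phi(z)|=\big|E[g'(V)-Vg(V)]\big|\le C\varepsilon.
\]
The lemma follows, because $P(V\le z-\delta)\le P(W\le z)\le P(V\le z+\delta)$
and $\Phi$ is $1$-Lipschitz.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

Using only the assumptions of Section 3, we first show that for all integers
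$n,m\ge1$,
\begin{equation}\label{main}
\sup_{t\in\mathbb R}|G_n(t)-\Phi(t)|
\le C\Big(\frac{m^2}{\sqrt n}+u(m)\Big)+e^{-m^2/2}.
\end{equation}
Again we may suppose that $\varepsilon$ is small, so that
$[x_p-a_p\varepsilon,\,x_p+a_p\varepsilon]$ lies in the interval of (C.1).

Let $|t|\le m$, and take $x$ and $W$ as in Section 3. We have $x_{n,p}\le x$ if
and only if $F_n(x)\ge p$, and $W=\sqrt n\,(F(x)-F_n(x))/\sigma$. Thus
\[
G_n(t)=P(W\le z),\qquad\text{where }\ z=\frac{\sqrt n\,(F(x)-p)}{\sigma}.
\]
Since $|x-x_p|\le a_p\varepsilon$ and $a_pf(x_p)=\sigma$, Taylor's formula at
$x_p$ gives $|z-t|\le Ct^2/\sqrt n\le C\varepsilon$. By Lemma~\ref{normal},
\[
|G_n(t)-\Phi(t)|\le C\varepsilon\qquad\text{for }|t|\le m.
\]
For $t>m$, monotonicity now places both $G_n(t)$ and $\Phi(t)$ in
$[\Phi(m)-C\varepsilon,\,1]$. For $t<-m$, it places both in
$[0,\,\Phi(-m)+C\varepsilon]$. As $1-\Phi(m)=\Phi(-m)\le e^{-m^2/2}$, this proves
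\eqref{main}.

Under (C.2) we have $u(m)+e^{-m^2/2}\le Ce^{-am/3}$. For $n\ge2$, choose
$m=\lceil\frac{3}{2a}\log n\rceil$. Then $e^{-am/3}\le n^{-1/2}$ and
$m\le C\log n$, so the right side of \eqref{main} is at most
$Cn^{-1/2}\log^2n$. \qed

\section{Proof of Theorem \ref{thm2}}

Under (C.3) we have $u(m)+e^{-m^2/2}\le Cm^{-(\beta-3)/3}$. Choose
$m=\lceil n^{3/(2\beta+6)}\rceil$ in \eqref{main}. Then $m^2/\sqrt n$ and
$m^{-(\beta-3)/3}$ are both at most $4n^{-(\beta-3)/(2\beta+6)}$. \qed

\appendix
\section{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

The following three facts are known. Their proofs are included to keep the paper
self-contained.

\begin{lemma}[see \citealp{Newman}]\label{newman}
If $S,S',T,T'$ are square integrable, $S\ll T$ and $S'\ll T'$, then
$|\Cov(S,S')|\le\Cov(T,T')$.
\end{lemma}

\begin{proof}
By association, for either choice of sign,
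\[
0\le\Cov(T+S,T'\pm S')+\Cov(T-S,T'\mp S')=2\Cov(T,T')\pm2\Cov(S,S').\qedhere
\]
\end{proof}

\begin{lemma}[see \citealp{Yu}, for the second bound]\label{yu}
If $F$ has a bounded density $f$, then for all $k\ge0$ and $x,y\in\mathbb R$,
\begin{gather*}
|c_k(x)-c_k(y)|\le2|F(x)-F(y)|,\\
0\le c_k(x)\le(1+2\|f\|_\infty)\Cov(X_1,X_{k+1})^{1/3}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $A,A',B,B'$ take values in $[0,1]$. The difference $\Cov(A,B)-\Cov(A',B')$
equals $E[(A-A')(B-EB)]+E[(B-B')(A'-EA')]$, so
\begin{equation}\label{perturb}
|\Cov(A,B)-\Cov(A',B')|\le E|A-A'|+E|B-B'|.
\end{equation}
This gives the first bound. Next, $c_k(x)=\Cov(I(X_1>x),I(X_{k+1}>x))\ge0$ by
association. For $\eta>0$, let $h(w)=\min\{1,\max(w-x,0)/\eta\}$. Then
$h(X_i)\ll X_i/\eta$ and $E|h(X_i)-I(X_i>x)|\le\eta\|f\|_\infty$. By
Lemma~\ref{newman} and \eqref{perturb},
\[
c_k(x)\le\eta^{-2}\Cov(X_1,X_{k+1})+2\eta\|f\|_\infty.
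\]
Let $\eta$ decrease to $\Cov(X_1,X_{k+1})^{1/3}$.
\end{proof}

\begin{lemma}[\citealp{Stein}; see \citealp{CGS}, Chapter 2]\label{stein}
For each $z\in\mathbb R$ there is a Lipschitz function $g$ with $|g|\le2$ such
that, for all $w\ne z$, we have $|g'(w)|\le2$ and
\begin{equation}\label{steineq}
g'(w)-wg(w)=I(w\le z)-\Phi(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $g(w)=\Phi(\min(w,z))\,[1-\Phi(\max(w,z))]/\Phi'(w)$. This function is
continuous, and differentiating on each side of $z$ gives \eqref{steineq}. Also
\[
0\le g(w)\le\frac{1-\Phi(|w|)}{\Phi'(w)}=\int_0^\infty e^{-|w|s-s^2/2}\,ds
\le\min\Big(\sqrt{\frac\pi2},\frac1{|w|}\Big).
\]
Hence $|g|\le2$ and $|wg(w)|\le1$, and \eqref{steineq} gives $|g'(w)|\le2$.
\end{proof}

\end{document}
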